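# Conditional Quantile Correlation Learning at All Quantile Levels and the Size of the Selected Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** At one quantile level, conditional quantile correlation screening with threshold $\nu$ keeps at most $\lambda/\nu$ covariates, where $\lambda$ bounds the spectrum of their conditional correlation matrix. We ask how many covariates can be kept when each may use its own level. Under an exponential tail condition, the worst case is asymptotically $\lambda\log^3(1/\nu)/(6\pi^2\nu)$, whatever the dimension. For jointly normal covariates it is at most $4\lambda/\nu$, and 4 cannot be replaced by any number below 3.74. Four-wise independence removes the logarithms, while three-wise independence does not. We also find the exact leading terms for grids of levels, for central ranges of levels and for censored responses. For a central range, the constant is an expected conditional log odds ratio.

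**Key words and phrases:** Censored data, conditional quantile correlation, maximal inequality, model size, varying coefficient model.

## 1. Introduction

A screening method (Fan and Lv, 2008) should retain the covariates that carry a signal, and it should not retain many others. The second property is usually proved by summing the marginal utilities and comparing the sum with the largest eigenvalue of a covariance matrix. See He, Wang and Hong (2013) for quantile regression and Fan, Ma and Dai (2014) for varying coefficient models.

Xia, Li and Fu (2019) extended the quantile correlation of Li, Li and Tsai (2015) to a conditional quantile correlation (CQC) given an exposure variable. Their Theorem 2.3 controls the model size at a fixed quantile level. A main reason for using quantiles, however, is that different covariates can matter at different levels, and the relevant levels are unknown (Zheng, Peng and He, 2015).

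Example 8 of Xia, Li and Fu (2019) therefore tries nine levels. It also averages the utility over 100 levels, following Ma and Zhang (2016). Averaging dilutes a local signal. If the mean of a covariate given the response equals $c$ and $-c$ on two adjacent central quantile intervals of length $\delta$, and is zero elsewhere, then its peak utility has order $\delta^2$ and its average utility has order $\delta^3$. The natural alternative is to take the union of the models selected at all levels. How large can this union be?

To our knowledge this question has not been studied. The single-level bound gives $N\lambda/\nu$ for $N$ levels. For all levels, after discretization, it gives $\lambda\nu^{-3/2}$ up to logarithms. We show that the true worst case is $\lambda\log^3(1/\nu)/(6\pi^2\nu)$ and that, for jointly regular designs, scanning all levels costs only a constant factor. The CQC cuts the response at its *marginal* quantile, and this makes the answer for a restricted range of levels depend on the exposure.

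The closest earlier work concerns orthogonal series. The Rademacher–Menshov logarithm is governed by triangular truncation of matrices and is attained by the Hilbert matrix (Kwapień and Pełczyński, 1970), with constant $1/\pi$ (Mathias, 1993). Our Lemma 1 is this classical tool, proved with the factorization in Bennett (1977) and Fichtenberger, Henzinger and Upadhyay (2023). Lemma 2 is a smoothed form of the Hilbert matrix example. A contrast between three-wise and four-wise independence is known for maxima of random walks (Narayanan, 2022). Our argument for normal designs is related to inequalities for martingales at arbitrary random times (Barlow, Jacka and Yor, 1986).

Section 2 treats complete data and Section 3 treats censored data. Section 4 lists what remains open. All proofs are in the Appendix.

## 2. Screening over Many Quantile Levels

### 2.1 Notation and conditions

Let $Y$ be the response, $T$ the exposure and $X_1,\ldots,X_p$ the covariates. We assume throughout that the conditional distribution function $F(\cdot\mid T)$ of $Y$ is continuous and that $0<\mathrm{Var}(X_j\mid T)<\infty$. Let $F$ be the marginal distribution function of $Y$, let $Q_\tau$ be its $\tau$th quantile, and put $v_\tau(T)=F(Q_\tau\mid T)$. The CQC and its utility are
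$$\rho_{\tau,j}(T)=\mathrm{Corr}\{I(Y>Q_\tau),X_j\mid T\},\qquad u_j(\tau)=\mathbb E\{\rho^2_{\tau,j}(T)\}.$$
A correlation with a degenerate variable is taken to be zero. For a set of levels $A\subset(0,1)$, define
$$\mathcal M(A,\nu)=\{j: u_j(\tau)\ge\nu\text{ for some }\tau\in A\},\qquad \mathcal M^+(\nu)=\Big\{j:\mathbb E\sup_\tau\rho^2_{\tau,j}(T)\ge\nu\Big\}.$$
The second set also lets the level depend on $T$, so it contains the first.

Let $\widetilde X_j$ be $X_j$ standardized conditionally on $T$. We use two basic conditions.

- **(C1)** The largest eigenvalue of $\mathrm{Cov}(\widetilde{\mathbf X}\mid T)$ is at most $\lambda$ almost surely, where $\lambda\ge1$.
- **(C2)** For a fixed $K\ge2$ and all $j$, $\mathbb E\{\exp(|\widetilde X_j|/K)\mid T\}\le2$ almost surely.

For a fixed law of $(Y,T)$, let $d(A,\nu)$ be the supremum of $|\mathcal M(A,\nu)|$ over all $p$ and all covariates satisfying (C1) and (C2). Asymptotic statements refer to $\nu\to0$. They hold uniformly in $\lambda\ge1$, so $\lambda$ may diverge.

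Some tail condition is needed. Standardized indicators at levels with widely separated logits are nearly orthonormal. Orthonormalizing them gives any number of uncorrelated covariates whose peak utilities are all close to one.

### 2.2 All quantile levels

Write $A_N=\{(k-1/2)/N:1\le k\le N\}$ for the grid used by the composite utility, and $x_+=\max(x,0)$.

**Theorem 2.1.** *(i) Under (C1) and (C2), for every law of $(Y,T)$,*
$$|\mathcal M^+(\nu)|\le\{1+o(1)\}\frac{\lambda\log^3(1/\nu)}{6\pi^2\nu},$$
*where the $o(1)$ term depends only on $K$ and $\nu$.*

*(ii) If $Y$ is independent of $T$, then*
$$d((0,1),\nu)\sim\frac{\lambda\log^3(1/\nu)}{6\pi^2\nu}.$$

*(iii) If $Y$ is independent of $T$ and $N\to\infty$ at any rate, then*
$$d(A_N,\nu)\sim\frac{2\lambda}{\pi^2\nu}\int_0^\infty\psi(x)_+^2\,\mathrm dx,\qquad \psi(x)=\min\Big\{\log N-x,\ \frac{\log(1/\nu)-x}{2}\Big\}.$$

For $N\le\nu^{-1/2}$, part (iii) replaces the factor $N$ of the union bound by $2\log^3N/(3\pi^2)$. Once $N\ge1/\nu$, further refinement does not change the leading term. The tail constant $K$ does not enter any leading term.

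**Example 1.** The worst case with $\lambda=1$ already occurs in a linear model $Y=X_0+\sigma\varepsilon$, with uncorrelated covariates $X_0,\ldots,X_p$, an independent normal error and a small $\sigma=\sigma(\nu)>0$. Here only $X_0$ has nonzero Pearson correlation with $Y$. Yet $\{1-o(1)\}\log^3(1/\nu)/(6\pi^2\nu)$ inactive covariates pass the threshold at some quantile level.

The next theorem shows what joint regularity removes the logarithms. It assumes no model for the response.

**Theorem 2.2.** *(i) Suppose that, given $T$, either $\mathbf X$ is multivariate normal and satisfies (C1), or the $\widetilde X_j$ are independent with $\mathbb E(e^{\theta\widetilde X_j}\mid T)\le e^{\lambda\theta^2/2}$ for all real $\theta$. Then*
$$\sum_{j=1}^p\sup_{0<\tau<1}\rho_{\tau,j}^2(T)\le4\lambda\quad\text{almost surely},$$
*and hence $|\mathcal M^+(\nu)|\le4\lambda/\nu$ for every $\nu>0$. For all small $\nu$ and all $\lambda\ge1$, some normal design satisfying (C1) and some response have $|\mathcal M((0,1),\nu)|\ge3.74\lambda/\nu$.*

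*(ii) If $\mathbb E\{(\boldsymbol\alpha'\widetilde{\mathbf X})^4\mid T\}\le\lambda_4^2$ for all unit vectors $\boldsymbol\alpha$, then $|\mathcal M^+(\nu)|\le C\lambda_4/\nu$ for an absolute constant $C$. In particular, $|\mathcal M^+(\nu)|=O(1/\nu)$ under (C2) if every four covariates are independent given $T$.*

*(iii) There is an absolute constant $c>0$ such that, for all small $\nu$, some response and some standard normal covariates, every three of which are independent given $T$, have $|\mathcal M((0,1),\nu)|\ge c\log^3(1/\nu)/\nu$.*

### 2.3 Fixed grids and central ranges

For $A=\{\tau_1,\ldots,\tau_N\}$, let $\Gamma(T)$ be the conditional correlation matrix of the indicators $I(Y>Q_{\tau_k})$. Define
$$\kappa(\Gamma)=\max_{\mathbf q}\Big[\mathrm{tr}\big\{(D_{\mathbf q}^{1/2}\Gamma D_{\mathbf q}^{1/2})^{1/2}\big\}\Big]^2,$$
where $\mathbf q$ ranges over probability vectors and $D_{\mathbf q}=\mathrm{diag}(\mathbf q)$.

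**Theorem 2.3.** *Let $A$ be fixed and finite. Under (C1), $|\mathcal M(A,\nu)|\le\lambda\,\mathbb E\kappa\{\Gamma(T)\}/\nu$ for every $\nu>0$. Moreover, $\nu\,d(A,\nu)/\lambda\to\mathbb E\kappa\{\Gamma(T)\}$.*

Thus $\mathbb E\kappa$ is the effective number of levels in the grid. The same optimization problem arises in discriminating between quantum states (Helstrom, 1976). For two nondegenerate levels $a<b$, it gives $\kappa=1+\{1-1/\mathrm{OR}_{a,b}(T)\}^{1/2}$, where
$$\mathrm{OR}_{a,b}(T)=\frac{v_b(T)\{1-v_a(T)\}}{v_a(T)\{1-v_b(T)\}}.$$

This odds ratio also governs a whole interval of levels. Fix $0<a<b<1$ and consider the following condition. Its first part corresponds to the lower bound on the conditional variance used by Xia, Li and Fu (2019).

- **(C3)** For some $K_0$, almost surely, $K_0^{-1}\le v_\tau(T)\le1-K_0^{-1}$ and $|v_\tau(T)-v_\sigma(T)|\le K_0|\tau-\sigma|$ for all $\sigma,\tau\in[a,b]$.

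**Theorem 2.4.** *(i) Under (C3),*
$$d([a,b],\nu)\sim\mathbb E\{\log\mathrm{OR}_{a,b}(T)\}\,\frac{\lambda\log^2(1/\nu)}{4\pi^2\nu}.$$

*(ii) If $Y=T+\varepsilon$, with $T$ and $\varepsilon$ independent and uniform on $(0,1)$, then*
$$d([a,b],\nu)\sim(Q_b-Q_a)\,\frac{\lambda\log^3(1/\nu)}{24\pi^2\nu}.$$

Part (i) shows that the third logarithm in Theorem 2.1 comes from extreme levels. Part (ii) shows that trimming the marginal levels need not remove it, because a central marginal quantile can be an extreme conditional quantile for some exposures.

### 2.4 A sample version

These bounds transfer to any uniformly accurate estimator of the utilities. We give a simple one, without trying to optimize its rate.

- **(C4)** $T$ has a density on $[0,1]$ that is bounded away from zero. The conditional means of $X_jI(Y>y)$, $I(Y>y)$, $X_j^2$ and $X_j$ given $T=t$ are bounded and Lipschitz in $t$, and $\mathrm{Var}(X_j\mid T)$ is bounded away from zero. All these bounds are uniform in $j$, $y$ and $n$.

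Given $n$ independent observations, put $\theta_n=\{\log(np)/n\}^{1/3}$ and $\epsilon_n=\theta_n\log^4n$. Truncate the covariates at $\pm\log^2n$, and divide the range of $T$ into $\lceil1/\theta_n\rceil$ equal bins. In bin $l$, which holds $n_l$ observations, let $\widehat V_{jl}$, $\widehat D_l(y)$ and $\widehat C_{jl}(y)$ be the sample variance of $X_j$, the sample variance of $I(Y>y)$ and their sample covariance. Set
$$\widehat u_j(y)=\sum_l\frac{n_l}{n}\,\frac{\widehat C_{jl}^2(y)}{\widehat V_{jl}\{\widehat D_l(y)+\epsilon_n\}},\qquad\widehat{\mathcal M}=\Big\{j:\max_y\widehat u_j(y)\ge\nu_n\Big\}.$$

**Theorem 2.5.** *Suppose that (C1), (C2) and (C4) hold, $\nu_n\to0$ and $\epsilon_n\log^2n=o(\nu_n)$. For some $\eta_n\to0$, with probability tending to one,*
$$\mathcal M((0,1),(1+\eta_n)\nu_n)\subset\widehat{\mathcal M}\subset\mathcal M((0,1),(1-\eta_n)\nu_n).$$

So $\widehat{\mathcal M}$ has the sure screening property at all levels simultaneously. Its size is at most $\{1+o(1)\}\lambda\log^3(1/\nu_n)/(6\pi^2\nu_n)$, and at most $\{4+o(1)\}\lambda/\nu_n$ for normal covariates.

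## 3. Extension to Censored Responses

Let $Z$ be a censoring time and $\widetilde Y=\min(Y,Z)$. The censored CQC uses redistribution-of-mass weights (Wang and Wang, 2009; Wu and Yin, 2015). Put $w=1$ if $Y\le Z$ or $F(Z)>\tau$, and $w=\{\tau-F(Z)\}/\{1-F(Z)\}$ otherwise. Define
$$W_\tau=wI(\widetilde Y\le Q_\tau),\qquad\rho^w_{\tau,j}(T)=\mathrm{Corr}(W_\tau,X_j\mid T).$$
Let $u_j^w$, $\mathcal M^w$ and $d^w$ be defined from $\rho^w$ as before, with the law of $Z$ also fixed.

- **(D1)** $Z$ is independent of $(Y,\mathbf X,T)$.
- **(D2)** $G(\tau)=P\{F(Z)\ge\tau\}$ is continuous and positive on $[a,b]$.

**Theorem 3.1.** *(i) Under (D1), $|\rho^w_{\tau,j}(T)|\le\sup_{\sigma\le\tau}|\rho_{\sigma,j}(T)|$. Hence $\mathcal M^w((0,1),\nu)\subset\mathcal M^+(\nu)$, and the upper bounds in Theorems 2.1(i) and 2.2 hold for every censoring distribution.*

*(ii) Under (C3), (D1) and (D2),*
$$d^w([a,b],\nu)\sim\mathbb E\bigg\{\int_a^b\frac{G^2(\tau)}{\mathrm{Var}(W_\tau\mid T)}\,\mathrm dv_\tau(T)\bigg\}\frac{\lambda\log^2(1/\nu)}{4\pi^2\nu}.$$

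The proof shows that $\mathrm{Var}(W_\tau\mid T)\ge G(\tau)v_\tau(1-v_\tau)$. Censoring therefore multiplies the contribution of level $\tau$ to the constant in Theorem 2.4(i) by at most $G(\tau)$.

## 4. Discussion

The union of the models selected at all quantile levels is never much larger than the single-level worst case. The extra factor is polylogarithmic under the usual eigenvalue and tail conditions, and is at most four for normal designs.

Two matters remain open. We have located the best constant for normal designs only within $[3.74,4]$. We have also not determined the second-order terms in Theorems 2.1 and 2.4, which may be substantial at moderate thresholds. The upper bounds in Theorems 2.2(i) and 2.3 hold at every threshold.

## Appendix: proofs

We write $L=\log(1/\nu)$ and $\bar v=v(1-v)$. Inner products are those of $L^2[0,1]$. Constants $C$ and $c$ never depend on $\nu$, $\lambda$, $p$ or a diverging $N$. They may depend on the constants in the conditions and on auxiliary parameters $h$ and $\eta$, which are sent to zero after $\nu$.

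### Appendix A: Some Properties of Conditional Quantile Correlation

The variable $U=F(Y\mid T)$ is uniform and independent of $T$, and $I(Y>Q_\tau)=I\{U>v_\tau(T)\}$ almost surely. We call
$$\varphi_j(u)=\mathbb E(\widetilde X_j\mid U=u,T=t)$$
the *profile* of $X_j$, and usually suppress $t$. It is centered, meaning that it integrates to zero. Put
$$e_v(u)=\frac{I(u>v)-(1-v)}{\sqrt{\bar v}},\qquad c_j(v)=\int_v^1\varphi_j,\qquad r_j(v)=\langle\varphi_j,e_v\rangle=\frac{c_j(v)}{\sqrt{\bar v}},$$
with $e_0=e_1=0$. Then $\rho_{\tau,j}(T)=r_j\{v_\tau(T)\}$. We use three properties.

(i) Call a family $(g_k)$ *$\lambda$-Bessel* if $\|\sum\alpha_kg_k\|^2\le\lambda\sum\alpha_k^2$ for all $\boldsymbol\alpha$. Equivalently, $\sum\langle g_k,f\rangle^2\le\lambda\|f\|^2$ for all $f$. Under (C1), Jensen's inequality shows that the profiles are $\lambda$-Bessel. In particular, $\sum_jc_j^2(v)\le\lambda\bar v$.

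(ii) Under (C2), Jensen's inequality on an event of probability $\delta$ gives
$$|c_j(v)-c_j(v')|\le K\delta\log(2/\delta),\qquad\delta=|v-v'|.\tag{A.1}$$
Since $c_j(0)=c_j(1)=0$, it follows that
$$r_j^2(v)\le2K^2\delta\log^2(2/\delta),\qquad\delta=\min(v,1-v).\tag{A.2}$$

(iii) Fix $h\in(0,1]$. For $i\ge0$, the two *windows of index $i$* are the intervals $J=\{v:ih\le\pm\,\mathrm{logit}\,v\le(i+1)h\}$. Put $s_J=\min_J\bar v$. With $x=\mathrm{logit}\,v$, we have $\mathrm dv/\mathrm dx=\bar v$ and $|\mathrm d\log\bar v/\mathrm dx|\le1$. Hence
$$\max_J\bar v\le e^hs_J,\qquad hs_J\le|J|\le he^hs_J,\qquad s_J\asymp e^{-ih}.\tag{A.3}$$

### Appendix B: Some Technical Lemmas

**Lemma 1.** *Under (C1), for $0\le x_0\le\cdots\le x_m\le1$,*
$$\sum_j\max_{k\le m}\{c_j(x_k)-c_j(x_0)\}^2\le\lambda(x_m-x_0)\big(2+\pi^{-1}\log m\big)^2.$$

**Proof of Lemma 1** Let $\beta_l=4^{-l}\binom{2l}{l}$ be the coefficients of $(1-z)^{-1/2}$. Then $\sum_{i=0}^l\beta_i\beta_{l-i}=1$. Since $\beta_l^2\le1/(\pi l)$ for $l\ge1$, we have $\gamma:=\sum_{l<m}\beta_l^2\le2+\pi^{-1}\log m$.

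Set $f_l=\sum_{i=1}^l\beta_{l-i}1_{(x_{i-1},x_i]}$. Then $1_{(x_0,x_k]}=\sum_{l=1}^k\beta_{k-l}f_l$. By the Cauchy–Schwarz inequality and property (i), the left side of the lemma is at most
$$\gamma\sum_{l=1}^m\sum_j\langle\varphi_j,f_l\rangle^2\le\gamma\lambda\sum_{l=1}^m\|f_l\|^2\le\gamma^2\lambda(x_m-x_0).\qquad\square$$

Combining Lemma 1 with property (i) and (A.3), every set $\mathcal X$ of at most $m$ points in a window $J$ satisfies
$$\sum_j\max_{x\in\mathcal X}\frac{c_j^2(x)}{s_J}\le\lambda e^h\Big\{1+\sqrt h\,\big(2+\pi^{-1}\log m\big)\Big\}^2.\tag{B.1}$$

**Lemma 2.** *Let $J\subset[0,1]$ be an interval, and let $I_k$ be disjoint subintervals of length at most $\delta$. Let $x_k$ be the right endpoint of $I_k$, and $D_k$ the distance from $I_k$ to the ends of $J$. There is a 1-Bessel family $(g_k)$, supported on $J$, with $\|g_k\|_\infty\le1/(2\pi\sqrt\delta)$ and*
$$\mathrm{Cov}\{g_k(U),I(U>x_k)\}\ge\frac{|I_k|^{1/2}}{\pi}\log\frac{D_k}{2\delta}.$$

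**Proof of Lemma 2** Let $P_\delta(x)=x/\{\pi(x^2+\delta^2)\}$ be the conjugate Poisson kernel. Define
$$g_k(u)=1_J(u)\,|I_k|^{-1/2}\int_{I_k}P_\delta(u-z)\,\mathrm dz,$$
with $g_k=0$ if $|I_k|=0$. The Fourier multiplier of $P_\delta$ has modulus at most one, and the functions $|I_k|^{-1/2}1_{I_k}$ are orthonormal. So the family is 1-Bessel. The uniform bound follows from $|P_\delta|\le1/(2\pi\delta)$.

Write $J=[J_-,J_+]$. For $z\in I_k$, both $\int_{x_k}^{J_+}P_\delta(u-z)\,\mathrm du$ and $-\int_{J_-}^{x_k}P_\delta(u-z)\,\mathrm du$ have the form
$$\frac1{2\pi}\log\frac{(J_\pm-z)^2+\delta^2}{(x_k-z)^2+\delta^2}\ge\frac1\pi\log\frac{D_k}{2\delta}.$$
The covariance equals $x_k\int_{x_k}^1g_k-(1-x_k)\int_0^{x_k}g_k$, which gives the result. $\square$

Families built on intervals $J$ with disjoint interiors can be merged and then centered. The resulting family is still 1-Bessel, has the same covariances, and satisfies $\|g_k\|_\infty^2\le1/\delta$. We always use Lemma 2 in this form.

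**Lemma 3.** *Let $0<\eta\le1/4$. Let $g_k(u,t)$ be finitely many measurable functions that are centered and 1-Bessel for each $t$. Suppose that the numbers $w_k$ satisfy*
$$\nu\max(1,\|g_k\|_\infty^2)\le\eta^2w_k.\tag{B.2}$$
*Then there are at least $(1-2\eta)\lambda\sum_kw_k/\nu$ covariates that satisfy (C1) and (C2), each of which has profile $(\nu/w_k)^{1/2}g_k$ for some $k$.*

Utilities are quadratic in the profile. If $w_k$ is the utility computed from $g_k$ at some level, each corresponding covariate therefore has utility exactly $\nu$ at that level.

**Proof of Lemma 3** Let the vector $\boldsymbol\varphi$ contain $\lfloor(1-\eta)\lambda w_k/\nu\rfloor$ copies of $(\nu/w_k)^{1/2}g_k$ for each $k$. By (B.2), it has the required length and $|\varphi_j|\le\eta$. Its Gram matrix $H=H(t)$ satisfies $\|H\|\le(1-\eta)\lambda$ and $H_{jj}\le\eta^2$. Therefore
$$\Sigma=I-\lambda^{-1}H-(1-\lambda^{-1})\,\mathrm{diag}(H)$$
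is positive semidefinite.

Put $\mathbf X=\boldsymbol\varphi(U,T)+\Sigma(T)^{1/2}\boldsymbol\xi$, where $\boldsymbol\xi$ is standard normal and independent of $(Y,T)$. Then
$$\mathrm{Cov}(\mathbf X\mid T)=I+(1-\lambda^{-1})\{H-\mathrm{diag}(H)\}.$$
This matrix has unit diagonal and largest eigenvalue at most $\lambda$. Finally, $\Sigma_{jj}\le1$ gives $\mathbb E(e^{|X_j|/2}\mid T)\le e^{1/8}\cdot2e^{1/8}\Phi(1/2)<2$. $\square$

**Lemma 4.** *Assume (C3). Let $\omega(\tau,t)$ be bounded above and away from zero, and continuous in $\tau\in[a,b]$ uniformly in $t$. Replace $u_j(\tau)$ by $\widetilde u_j(\tau)=\mathbb E[\omega(\tau,T)c_j^2\{v_\tau(T)\}]$ in the definition of $d([a,b],\nu)$. The resulting supremum is asymptotic to*
$$\frac{\lambda L^2}{4\pi^2\nu}\,\mathcal I,\qquad\mathcal I=\mathbb E\int_a^b\omega(\tau,T)\,\mathrm dv_\tau(T).$$

**Proof of Lemma 4** For the upper bound, split $[a,b]$ into finitely many intervals on each of which $\omega(\cdot,t)$ varies by a factor of at most $1+\eta$. Divide each into $m=\lceil L^2\nu^{-1/2}\rceil$ equal steps. By (C3) and (A.1), rounding $\tau$ to this grid changes $c_j(v_\tau)$ by $O(\sqrt\nu/L)$.

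Let $\Delta(t)$ be the increment of $v_\tau(t)$ over one of the intervals. By Lemma 1 and property (i), the sum over $j$ of the maximum of $c_j^2$ on the grid of that interval is at most
$$\lambda\big\{\tfrac12+\Delta(t)^{1/2}(2+\pi^{-1}\log m)\big\}^2=\lambda\{\Delta(t)L^2/(4\pi^2)+o(L^2)\}.$$
Multiply by the maximum of $\omega(\cdot,t)$ on the interval, sum over the intervals and take expectations. The largest grid utilities of the covariates then sum to at most $\{1+\eta+o(1)\}\lambda\mathcal IL^2/(4\pi^2)$. Every selected covariate contributes at least $\{1-o(1)\}\nu$ to this sum, which proves the upper bound.

For the lower bound, let $m=\lceil\nu^{-1/2}\rceil$ and $\tau_k=a+k(b-a)/m$. Apply Lemma 2 with $J=[0,1]$, $\delta=K_0/m$ and $I_k=(v_{\tau_{k-1}}(t),v_{\tau_k}(t)]$, so that $D_k\ge1/K_0$. The utility of $g_k$ at $\tau_k$ is
$$w_k\ge\{1-o(1)\}\frac{L^2}{4\pi^2}\,\mathbb E\{\omega(\tau_k,T)|I_k|\}.$$
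Since $\mathbb E|I_k|=(b-a)/m$, we have $\nu/(\delta w_k)=O(L^{-2})$, so (B.2) holds. Also $\sum_kw_k\ge\{1-o(1)\}\mathcal IL^2/(4\pi^2)$. Lemma 3 completes the proof. $\square$

### Appendix C: Proofs of Theorems 2.1–2.5 and 3.1

**Proof of Theorem 2.1:**

*Step 1. Prove (i).* On windows with $ih>L+3\log L$, (A.2) gives $r_j^2=O(\nu/L)$. In each other window $J$, take a set $\mathcal X_J$ of
$$m_i=\big\lceil L^2e^{(L-ih)/2}\big\rceil$$
equally spaced points. Every $v\in J$ is within $C(\nu s_J)^{1/2}L^{-2}$ of $\mathcal X_J$. By (A.1), rounding to $\mathcal X_J$ changes $c_j/\sqrt{s_J}$ by $O(\sqrt\nu/L)$. Hence
$$\sup_v|r_j(v)|\le z_j+o(\sqrt\nu),\qquad z_j=\max_J\max_{x\in\mathcal X_J}|c_j(x)|/\sqrt{s_J}.$$
Summing (B.1) over the windows gives
$$\sum_jz_j^2\le\{1+o(1)\}\frac{2\lambda e^h}{\pi^2}\int_0^L\Big(\frac{L-x}{2}\Big)^2\mathrm dx=\{1+o(1)\}\frac{\lambda e^hL^3}{6\pi^2}.$$
By Minkowski's inequality, each $j\in\mathcal M^+(\nu)$ has $\mathbb Ez_j^2\ge\{1-o(1)\}\nu$. Letting $h\to0$ proves (i).

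*Step 2. Prove the upper bound in (iii).* Now $v_\tau=\tau$. Put $\ell=\min(\log N,L)$. Then $\psi\le0$ beyond $\ell$, and $(\ell-x)/2\le\psi(x)\le\ell$ on $[0,\ell]$. Thus $\int\psi_+^2\asymp\ell^3$.

A window of index $i$ contains no point of $A_N$ if $ih>\log(2N)$, and at most $CNe^{-ih}$ points otherwise. If $\log N<L/4$, repeat Step 1 with $\mathcal X_J=A_N\cap J$, for which no rounding is needed. Otherwise, use in each window the smaller of $A_N\cap J$ and the set in Step 1.

In both cases there are $O(\ell)$ relevant windows, and $\log|\mathcal X_J|\le\psi(ih)_++O(\log\ell)$. So (B.1) gives $\sum_jz_j^2\le\{1+o(1)\}2\lambda e^h\pi^{-2}\int\psi_+^2$, as required.

*Step 3. Prove the lower bounds.* We treat (ii) as the case $N=\infty$, in which $\int\psi_+^2=L^3/12$. Use the windows with $(i+1)h\le(1-\eta)\ell$. On these, $\psi(ih)\ge\eta\ell/2\to\infty$.

Let $\delta$ be the smallest multiple of $1/N$ that is at least $\sqrt\nu\,e^{-ih/2}$. If $N=\infty$, let $\delta=\sqrt\nu\,e^{-ih/2}$. Then $|J|/\delta\asymp e^{\psi(ih)}$. Choose consecutive intervals $I_k\subset J$ of length $\delta$ whose endpoints are admissible levels, whose distance from the ends of $J$ is at least $\eta|J|$, and whose total length is at least $(1-3\eta)|J|$.

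By Lemma 2 and (A.3), the utility of $g_k$ at $x_k$ satisfies
$$w_k\ge\{1-o(1)\}\frac{\delta\,\psi^2(ih)}{\pi^2e^hs_J}.$$
Hence $\nu/(\delta w_k)\le C/\psi^2(ih)\to0$ uniformly, which gives (B.2). Summing over the intervals and windows,
$$\sum_kw_k\ge\{1-3\eta-o(1)\}\frac{2e^{-h}}{\pi^2}\int_0^{(1-\eta)\ell}\psi^2.$$
The omitted part of the integral is at most $\eta\ell^3$. Lemma 3, followed by $h,\eta\to0$, proves (ii) and (iii).

*Step 4. Verify Example 1.* Take the profiles from Step 3 with $\lambda=1$, $\eta\le1/8$ and threshold $\nu'=\nu/(1-2\eta)^2$. Let $\chi(u)=\sqrt{12}(u-1/2)$ and $\alpha_j=\langle\varphi_j,\chi\rangle$. Since $\sum\alpha_j^2\le1$, at most $1/(\eta^2\nu')$ indices have $|\alpha_j|>\eta\sqrt{\nu'}$. Discard these, and replace each remaining $\varphi_j$ by $\varphi_j-\alpha_j\chi$.

The new profiles are bounded by $1/4$, have a smaller Gram matrix, and have utilities at least $(1-\eta)^2\nu'>\nu$. Realize them as in Lemma 3. They are uncorrelated with $X_0=\chi(U)$, which also satisfies (C2). The finitely many strict inequalities persist when $Y=X_0$ is replaced by $X_0+\sigma\varepsilon$ with $\sigma$ small. $\square$

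**Proof of Theorem 2.2:**

*Step 1. Prove the upper bound in (i).* Condition on $T$. In the normal case, add to $\widetilde{\mathbf X}$ an independent normal vector with covariance $\lambda I-\mathrm{Cov}(\widetilde{\mathbf X}\mid T)$. This leaves the profiles unchanged. In either case, division by $\sqrt\lambda$ gives independent variables $V_j$ with $\mathbb Ee^{\theta V_j}\le e^{\theta^2/2}$.

Choose any $v_j\in(0,1)$, and relabel so that $v_1\le\cdots\le v_p$. Put $o_j=v_j/(1-v_j)$ and $\alpha_j=\mathbb E\{V_je_{v_j}(U)\}=r_j(v_j)/\sqrt\lambda$. The variable $e_{v_j}(U)$ equals $o_j^{1/2}$ if $v_j<U$ and $-o_j^{-1/2}$ otherwise, and its second moment is one. Therefore
$$\frac12\sum_j\alpha_j^2=\mathbb E\sum_{j:v_j<U}\Big(\alpha_jo_j^{1/2}V_j-\frac{\alpha_j^2o_j}{2}\Big)+\mathbb E\sum_{j:v_j\ge U}\Big(-\alpha_jo_j^{-1/2}V_j-\frac{\alpha_j^2}{2o_j}\Big).$$

The first sum runs over an initial segment of the indices. The exponentials of its partial sums form a supermartingale started at one. By Ville's inequality, the largest partial sum exceeds $x$ with probability at most $e^{-x}$, so its mean is at most one. The same argument, with the indices in reverse order, applies to the second sum. Thus $\sum_j\alpha_j^2\le4$. Taking the supremum over the $v_j$ proves the bound.

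*Step 2. Prove the lower bound in (i).* Let $B$ be a two-sided Brownian motion independent of $T$, and put $M_\gamma=\max_s\{B(s)-\gamma s^2\}$. Let $Y$ be the maximizer for $\gamma=1/2$. It is almost surely unique and has a density (Groeneboom, 1989). By equations (1.7) and (2.5) of Janson, Louchard and Martin-Löf (2010),
$$\mathbb EM_\gamma=(2\gamma)^{-1/3}\mu,\qquad\mu=0.99619\ldots.$$

Since $B(Y)\ge Y^2/2$, we have $Y^2/4\le M_{1/4}$. So $Y^2$ and $B(Y)$ are integrable. The inequality $\mathbb EM_\gamma\ge\mathbb EB(Y)-\gamma\mathbb EY^2$ is an equality at $\gamma=1/2$. Differentiating there gives the known relations $\mathbb EY^2=2\mu/3$ and $\mathbb EB(Y)=4\mu/3$. Also,
$$\int F(1-F)=2\,\mathrm{Cov}\{Y,F(Y)\}\le(\mathbb EY^2/3)^{1/2}=\sqrt{2\mu}/3.$$

For $-m^2\le k<m^2$, let $\xi_k=\sqrt m\,[B\{(k+1)/m\}-B(k/m)]$ and $\varrho_k=\mathrm{Corr}\{\xi_k,I(Y>k/m)\}$. Then
$$m^{-1/2}\sum_k\xi_kI(Y>k/m)=B(Y_m)-B(-m),$$
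where $Y_m$ is $Y$ rounded up to the grid and clipped to $[-m,m]$. Taking expectations and applying the Cauchy–Schwarz inequality,
$$\{\mathbb EB(Y_m)\}^2\le\Big(\sum_k\varrho_k^2\Big)\frac1m\sum_kF(k/m)\{1-F(k/m)\}.$$
We have $|B(Y_m)|\le\sup_s\{|B(s)|-s^2\}+(|Y|+1)^2$, so dominated convergence applies on the left. The Riemann sum on the right converges because $F(1-F)$ is unimodal and integrable. Hence
$$\liminf_{m\to\infty}\sum_k\varrho_k^2\ge\frac{8\sqrt2}{3}\mu^{3/2}>3.749.$$

Fix $m$ with $\sum_k\varrho_k^2>3.745$. For each $k$ with $\varrho_k\ne0$, put $n_k=\lfloor\lambda\varrho_k^2/\nu\rfloor$, which exceeds $\lambda$ for small $\nu$. With new independent standard normal variables $\zeta_{ki}$, define
$$X_{ki}=\Big(\frac{\lambda}{n_k}\Big)^{1/2}\xi_k+\Big(\frac{n_k-\lambda}{n_k-1}\Big)^{1/2}\Big(\zeta_{ki}-\frac1{n_k}\sum_{l=1}^{n_k}\zeta_{kl}\Big),\qquad i\le n_k.$$
These covariates are jointly normal, have unit variances and satisfy (C1). Each has utility $\lambda\varrho_k^2/n_k\ge\nu$ at level $F(k/m)$. Their number exceeds $3.74\lambda/\nu$ for small $\nu$.

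*Step 3. Prove (ii).* Condition on $T$. Hölder's inequality gives $\sum_j\{c_j(v)-c_j(v')\}^2\le\lambda_4|v-v'|^{3/2}$. For $v\le s$, the interval $[0,v]$ is, up to a null set, a disjoint union of dyadic subintervals of $[0,s]$, with at most one from each generation. By Minkowski's inequality,
$$\Big\{\sum_j\sup_{v\le s}c_j^2(v)\Big\}^{1/2}\le\sum_{l\ge0}\big\{2^l\lambda_4(2^{-l}s)^{3/2}\big\}^{1/2}\le C\lambda_4^{1/2}s^{3/4}.$$
Thus $\sum_j\sup_{s/2\le v\le s}r_j^2(v)\le C\lambda_4\sqrt s$ for $s\le1/2$. Sum over $s=2^{-i}$ and treat $v\ge1/2$ symmetrically. This gives $\sum_j\sup_vr_j^2(v)\le C\lambda_4$, and hence the bound. Under four-wise independence, expanding the fourth power shows that we may take $\lambda_4^2$ to be the larger of 3 and a bound on $\mathbb E(\widetilde X_j^4\mid T)$.

*Step 4. Prove (iii).* Take the profiles from Step 3 of the proof of Theorem 2.1, with $N=\infty$, $\lambda=1$ and threshold $18\pi\nu$. They do not depend on $t$ and are bounded by one. Their Gram matrix $H$ has norm at most one, and so does $H_0=H-\mathrm{diag}(H)$. Define three vectors of signs, the last two independent of $U$.

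- Given $U$, the first has independent coordinates with means $\varphi_j(U)$.
- The second is an independent copy of the first, multiplied by $-1$.
- The third consists of the signs of a centered normal vector with unit variances and correlations $-\sin(\pi H_{jk}/4)$.

The third construction is the device of Krivine (1979). Its correlation matrix is positive definite, because entrywise powers of $H_0$ have norm at most one and $\sinh(\pi/4)<1$. By the arcsine formula, its pairwise moments are $-H_{jk}/2$. The first two vectors have pairwise moments $H_{jk}$.

Let $\boldsymbol\epsilon$ be the mixture of the three vectors with weights $1/6$, $1/6$ and $2/3$. Its pairwise moments cancel, and its law is symmetric under a global sign change. So every three coordinates are independent and uniform. Set $X_j=\epsilon_j|\xi_j|$, with new independent standard normal $\xi_j$. The $X_j$ are standard normal and three-wise independent. Their profiles are $(2/\pi)^{1/2}\varphi_j/6$, so each has utility $\nu$ at its own level. $\square$

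**Proof of Theorem 2.3:** Fix $t$ and write $e_k$ for $e_{v_{\tau_k}(t)}$, so that $\Gamma$ is the Gram matrix of the $e_k$. Assign a level $k(j)$ to each covariate. For a unit vector $\boldsymbol\alpha$, let $E$ be the operator with columns $\alpha_je_{k(j)}$, and put $q_k=\sum_{k(j)=k}\alpha_j^2$.

The nonzero eigenvalues of $EE^*=\sum_kq_k\,e_k\otimes e_k$ are those of $D_{\mathbf q}^{1/2}\Gamma D_{\mathbf q}^{1/2}$. Duality of the operator and trace norms gives
$$\sum_j\alpha_j\langle\varphi_j,e_{k(j)}\rangle\le\sqrt\lambda\,\|E\|_{\mathrm{tr}}\le\{\lambda\kappa(\Gamma)\}^{1/2}.$$
Hence $\sum_j\langle\varphi_j,e_{k(j)}\rangle^2\le\lambda\kappa(\Gamma)$. Taking expectations proves the upper bound.

Conversely, take a maximizing $\mathbf q$ and the polar decomposition of the operator with columns $\sqrt{q_k}\,e_k$. The columns $g_k$ of its partial isometry are centered and 1-Bessel, and $\sum_k\sqrt{q_k}\langle g_k,e_k\rangle=\sqrt\kappa$. Therefore $\sum_k\langle g_k,e_k\rangle^2\ge\kappa$.

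Averaging over dyadic partitions shows that bounded families are dense among the centered 1-Bessel families of length $N$. Enumerate a countable dense set of bounded families, and choose for each $t$ the best of the first $m$. By monotone convergence, for large $m$ this gives bounded measurable $g_k(u,t)$ whose utilities satisfy $\sum_kw_k\ge\mathbb E\kappa-\eta$. Drop those with $w_k=0$. Then (B.2) holds for small $\nu$, and Lemma 3 gives the limit. $\square$

**Proof of Theorem 2.4:** Part (i) is Lemma 4 with $\omega=1/\bar v_\tau$.

For part (ii), a threshold $y\in[Q_a,Q_b]$ corresponds to $v=y-T$, clipped to $[0,1]$. So $P(v\in J)\le|J|$ for every window $J$ and every $y$.

*Step 1. Prove the upper bound in (ii).* By (A.2), the windows with $ih>L/2+2\log L$ contribute $O(\nu/L^2)$ to any utility. In each other window use $\lceil L^2e^{L/2-ih}\rceil$ equally spaced points, whose spacing is $O(\sqrt\nu/L^2)$. By (A.1), the squared rounding error in $c_j/\sqrt{s_J}$ is $O\{\nu/(L^2s_J)\}$. Weighting by $|J|$ and summing over the $O(L)$ windows gives a mean squared error of $O(\nu/L)$.

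Define $z_j(t)$ as in the proof of Theorem 2.1, using only the windows that meet $[Q_a-t,Q_b-t]$. Each selected covariate has $\mathbb Ez_j^2\ge\{1-o(1)\}\nu$. The probabilities that the two windows of index $i$ are used sum to at most
$$\big|[Q_a,Q_b]\cap[0,1]\big|+\big|[Q_a,Q_b]\cap[1,2]\big|+Ce^{-ih}=Q_b-Q_a+Ce^{-ih}.$$
Therefore (B.1) yields
$$\mathbb E\sum_jz_j^2\le\{1+o(1)\}\frac{\lambda e^h(Q_b-Q_a)}{\pi^2}\int_0^{L/2}(L/2-x)^2\,\mathrm dx.$$
The integral equals $L^3/24$, which gives the upper bound.

*Step 2. Prove the lower bound in (ii).* Put $\delta=\sqrt\nu$ and $y_k=Q_a+k\delta\le Q_b$. Use the windows with $\eta L\le ih\le(1/2-\eta)L$. Pair each window near zero with every $y_k\in[\eta,1-\eta]$, and each window near one with every $y_k\in[1+\eta,2-\eta]$. For each index $i$, there are at least $(Q_b-Q_a-4\eta)/\delta-O(1)$ pairs.

For a pair $(J,k)$, consider the interval $(y_{k-1}-t,y_k-t]$. If it lies in $J$ at distance at least $\eta|J|$ from the ends, define $g_{J,k}(\cdot,t)$ by Lemma 2. Otherwise set $g_{J,k}(\cdot,t)=0$. For each $t$ this is a 1-Bessel family. For small $\nu$, the first case has probability $(1-2\eta)|J|-\delta$. So the utility at level $F(y_k)$ satisfies
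$$w_{J,k}\ge(1-3\eta)\,he^{-h}\,\delta\,(L/2-ih)^2/\pi^2.$$
Then $\nu/(\delta w_{J,k})=O(L^{-2})$, and Lemma 3 applies. Summing over the pairs and letting $h,\eta\to0$ gives the constant $(Q_b-Q_a)/(24\pi^2)$. $\square$

**Proof of Theorem 2.5:** With probability tending to one, every bin has $n_l\ge cn\theta_n$. Condition on the bin memberships. As $y$ varies, $I(Y>y)$ takes at most $n+1$ patterns on the sample. Symmetrization, Hoeffding's inequality and a union bound show that, with probability tending to one, all four sample moments are within $C\log^4n\,\{\log(np)/n_l\}^{1/2}\le C\epsilon_n$ of their means. This holds simultaneously in $j$, $l$ and $y$.

Truncation causes a bias of $O(1/n)$, and binning causes a bias of $O(\theta_n)$. Hence $\widehat C$, $\widehat V$ and $\widehat D$ are within $C\epsilon_n$ of the true conditional covariance $C_0$, the true conditional variance $V$ and $\bar v$, at every $t$ in the bin.

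By (A.1), $|C_0|\le C\bar v\log(2/\bar v)$. We claim that
$$\big|\widehat C^2/(\widehat D+\epsilon_n)-C_0^2/\bar v\big|\le C\epsilon_n\log^2n.$$
If $\bar v$ is at most a large constant times $\epsilon_n$, each ratio separately obeys this bound. Otherwise the denominators are comparable and $|C_0|/\bar v\le C\log n$, so the claim follows by subtraction.

Division by $\widehat V$ adds an error of $O(\epsilon_n)$. Replacing the weights $n_l/n$ by the bin probabilities adds $O_P\{(n\theta_n)^{-1/2}\}=o_P(\epsilon_n)$, uniformly in $j$ and $y$. Thus $\sup_{j,y}|\widehat u_j(y)-u_j\{F(y)\}|\le C\epsilon_n\log^2n$ with probability tending to one, where $u_j(0)=u_j(1)=0$. Take $\eta_n=C\epsilon_n\log^2n/\nu_n$. $\square$

**Proof of Theorem 3.1:** Put $\zeta=F(Z)$. Checking the cases $\zeta<\tau$ and $\zeta\ge\tau$ gives, almost surely,
$$1-W_\tau=\frac{1-\tau}{1-\zeta\wedge\tau}\,I\{F(Y)>\zeta\wedge\tau\}.\tag{C.1}$$

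Fix $T$, and let $s(\zeta)$ be the standard deviation of $W_\tau$ given $T$ and $\zeta$. By (D1),
$$|\mathrm{Cov}(W_\tau,\widetilde X_j\mid T)|=\big|\mathbb E_\zeta\{s(\zeta)\,r_j(v_{\zeta\wedge\tau})\}\big|\le\sup_{\sigma\le\tau}|\rho_{\sigma,j}(T)|\,\{\mathbb E_\zeta s^2(\zeta)\}^{1/2}.$$
The law of total variance gives $\mathrm{Var}(W_\tau\mid T)\ge\mathbb E_\zeta s^2(\zeta)\ge G(\tau)\bar v_\tau$. This proves (i).

For (ii), (C.1) also gives
$$-\mathrm{Cov}(W_\tau,\widetilde X_j\mid T)=G(\tau)c_j(v_\tau)+\mathbb E_\zeta\Big\{I(\zeta<\tau)\frac{1-\tau}{1-\zeta}\,c_j(v_\zeta)\Big\}.$$
For every $\tau$, the last term is at most $R_j=\mathbb E_\zeta|c_j(v_\zeta)|$ in absolute value. By property (i) of Appendix A, $\sum_jR_j^2\le\lambda/4$.

Let $\omega(\tau,T)=G^2(\tau)/\mathrm{Var}(W_\tau\mid T)$. It is bounded above and away from zero on $[a,b]$. By (C.1), $|W_\tau-W_\sigma|\le C|\tau-\sigma|$ unless $F(Y)$ lies between $\sigma$ and $\tau$. By (C3), that event has conditional probability at most $K_0|\tau-\sigma|$. So $\omega$ satisfies the conditions of Lemma 4.

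Minkowski's inequality now gives
$$\sup_{a\le\tau\le b}\big|u_j^w(\tau)^{1/2}-\widetilde u_j(\tau)^{1/2}\big|\le C(\mathbb ER_j^2)^{1/2}.$$
The right side exceeds $\eta\sqrt\nu$ for at most $C\lambda/(\eta^2\nu)=o(\lambda L^2/\nu)$ covariates. Apply Lemma 4 at the thresholds $(1\pm\eta)^2\nu$ and let $\eta\to0$. $\square$

## Bibliography

Barlow, M. T., Jacka, S. D. and Yor, M. (1986). Inequalities for a pair of processes stopped at a random time. *Proceedings of the London Mathematical Society*, **52**, 142-172.

Bennett, G. (1977). Schur multipliers. *Duke Mathematical Journal*, **44**, 603-639.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, **70**, 849-911.

Fan, J., Ma, Y. and Dai, W. (2014). Nonparametric independence screening in sparse ultra-high-dimensional varying coefficient models. *Journal of the American Statistical Association*, **109**, 1270-1284.

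Fichtenberger, H., Henzinger, M. and Upadhyay, J. (2023). Constant matters: Fine-grained error bound on differentially private continual observation using completely bounded norms. arXiv:2202.11205.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probability Theory and Related Fields*, **81**, 79-109.

He, X., Wang, L. and Hong, H. G. (2013). Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. *Annals of Statistics*, **41**, 342-369.

Helstrom, C. W. (1976). *Quantum Detection and Estimation Theory*. Academic Press, New York.

Janson, S., Louchard, G. and Martin-Löf, A. (2010). The maximum of Brownian motion with parabolic drift. *Electronic Journal of Probability*, **15**, 1893-1929. arXiv:1002.0497.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, **31**, 16-30.

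Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, **34**, 43-68.

Li, G., Li, Y. and Tsai, C.-L. (2015). Quantile correlations and quantile autoregressive modeling. *Journal of the American Statistical Association*, **110**, 246-261.

Ma, X. and Zhang, J. (2016). Robust model-free feature screening via quantile correlation. *Journal of Multivariate Analysis*, **143**, 472-480.

Mathias, R. (1993). The Hadamard operator norm of a circulant and applications. *SIAM Journal on Matrix Analysis and Applications*, **14**, 1152-1167.

Narayanan, S. (2022). Three-wise independent random walks can be slightly unbounded. *Random Structures and Algorithms*, **61**, 573-598.

Wang, H. J. and Wang, L. (2009). Locally weighted censored quantile regression. *Journal of the American Statistical Association*, **104**, 1117-1128.

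Wu, Y. and Yin, G. (2015). Conditional quantile screening in ultrahigh-dimensional heterogeneous data. *Biometrika*, **102**, 65-76.

Xia, X., Li, J. and Fu, B. (2019). Conditional quantile correlation learning for ultrahigh dimensional varying coefficient models and its application in survival analysis. *Statistica Sinica*, **29**, 645-669, with Supplementary Material.

Zheng, Q., Peng, L. and He, X. (2015). Globally adaptive quantile regression with ultra-high dimensional data. *Annals of Statistics*, **43**, 2225-2258.
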